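# Optimal regret bounds for contextual assortment selection with general value functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual multinomial logit (MNL) bandits. In each of $T$ rounds a learner offers at most $K$ of $N$ items, and the customer's preferences are given by an unknown function from a class $\mathcal F$. For general classes, the known $\sqrt T$ regret bounds carry a factor of at least $K^2\sqrt N$, and the algorithms attaining them are not known to run in polynomial time. We show that the minimax regret over classes of a given size $|\mathcal F|\ge(8N/K)^4$ is, up to a universal constant,
$$\min\Big\{T,\ \sqrt{(N/K)\,T\ln|\mathcal F|}\Big\}.$$
The upper bound is a polynomial-time reduction to online estimation. It allows adversarial contexts, adversarial revenues and unbounded preference weights. Both bounds hold for every downward-closed family of assortments, with $N/K$ replaced by the fractional covering number of the family. We also give a polynomial-time reduction to offline regression whose regret does not depend on $K$. The proofs treat expected revenue as a linear-fractional performance metric.

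## 1 Introduction

An online retailer can display only a few products at a time, and observes only which of them, if any, is bought. The standard model of this feedback is the multinomial logit: each item has a weight, and the customer chooses with probability proportional to the weights. Since the weights depend on the customer, one would like to predict them with an arbitrary regression model and turn the predictions into assortments.

Zhang and Luo (2024) formulated this problem for general function classes. Their polynomial-time algorithms have regret bounds of order $T^{2/3}$ or worse. Their $\sqrt T$ bounds grow at least quadratically with the assortment size $K$, and come from algorithms that enumerate all assortments or are otherwise inefficient. This leaves two questions. Can $\sqrt T$ regret be reached by a polynomial-time reduction to regression? What is the correct dependence on $K$?

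In this paper we answer both. Such a reduction exists, and the optimal regret *decreases* with $K$, as $K^{-1/2}$. For a general downward-closed constraint, the optimal regret depends on the constraint only through its fractional covering number $\chi$.

The argument builds on an idea of Kotłowski and Dembczyński (2015), developed for classification metrics such as the F-measure. They bound the regret of a linear-fractional metric by a linear, cost-sensitive regret whose costs are set by a single threshold. They then bound the linear regret by the regret of a strongly proper loss. Expected MNL revenue is also linear-fractional, and we linearize it at a threshold slightly *above* the predicted optimum. The linear gains of the items in any feasible assortment then sum to at most one. As a result, the logarithmic loss controls the errors in these gains with no factor depending on $K$. The gains of all $N$ items also sum to at most $\chi$, and this sum bounds the cost of exploration.

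Table 1 compares the results.

| Setting | Zhang–Luo, polynomial time | Zhang–Luo, inefficient | This paper, polynomial time |
|---|---|---|---|
| Online oracle with log-loss regret $\mathcal E$ | $(NK\mathcal E)^{1/3}T^{2/3}$ | $K^2\sqrt{NT\mathcal E}$ | $\sqrt{NT\mathcal E/K}$ |
| Linear class, dimension $d$, norm $B$ | $(NKB)^{1/3}T^{5/6}$ | $K^{2.5}\sqrt{dNT}$ | $\sqrt{dNT/K}$ |
| Offline oracle with error $\beta/n$ | $(NK\beta)^{1/3}T^{2/3}$ | $K^2\sqrt{NT\beta}$ | $\sqrt{NT\beta}$ |

*Table 1: Regret bounds, omitting constants and logarithms. Contexts and revenues are adversarial in the first two rows and i.i.d. in the third.*

### 1.1 Related work

Without contexts, Agrawal et al. (2019) obtained regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) proved a lower bound of order $\sqrt{NT}$. For linear utilities, Lee and Oh (2024) obtained $\tilde O(d\sqrt T+d^2/\kappa)$, where $1/\kappa$ can be exponential in the parameter norm. Their leading term improves with $K$ when all revenues are equal. Our bound for the linear class has no $\kappa$, and its leading term is smaller than $d\sqrt T$ when $N/K\ll d$. Theirs is preferable for very large $N$. For general function classes, the closest work is that of Zhang and Luo (2024). Qin and Zhang (2026) treat general classes in combinatorial semi-bandits, where rewards are additive and every selected item is observed.

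Reductions from contextual bandits to regression were developed by Foster and Rakhlin (2020), Foster and Krishnamurthy (2021) and Simchi-Levi and Xu (2022). Our Lemma 1 is a bound on a decision-estimation coefficient in the sense of Foster et al. (2021). Our exploration rule is a combinatorial form of the inverse-gap weighting used in these papers, computed by a potential argument similar to that of Agarwal et al. (2014).

Linearizing a ratio goes back to Dinkelbach (1967). It was used for assortments by Rusmevichientong et al. (2010) and for the F-measure by Parambath et al. (2014). We weight each assortment by its denominator, which has the same effect as the rule of Agrawal et al. (2019) of repeating an offer until nothing is bought.

The classical lower bound for realizable contextual bandits (Agarwal et al., 2012) loses a logarithm of the number of actions. Chase, Ito and Mehalel (2025) removed the corresponding loss for non-stochastic bandits with expert advice. We avoid it by a direct stopping argument with i.i.d. contexts.

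### 1.2 Outline

Section 2 defines the problem. Section 3 states the main results, and Sections 4 and 5 contain the two longer proofs. Section 6 treats offline regression, and Section 7 gives a summary.

## 2 Problem setting

### 2.1 Assortment selection

There are $N\ge2$ items. The family $\mathcal S\subseteq2^{[N]}$ of feasible assortments contains all singletons and is closed under taking subsets. For a vector $u$ we write $u(S)=\sum_{i\in S}u_i$.

Given weights $v\in[0,\infty)^N$, put $v_0=1$ and $W_v(S)=1+v(S)$. A customer who is offered $S$ picks $i\in S\cup\{0\}$ with probability
$$p_v(i\mid S)=v_i/W_v(S),$$
where $0$ means no purchase. For revenues $r\in[0,1]^N$, define
$$R_v(S)=\frac{\sum_{i\in S}r_iv_i}{W_v(S)},\qquad R_v^*=\max_{S\in\mathcal S}R_v(S).$$

The learner knows a class $\mathcal F$ of maps from contexts to weight vectors, which contains the true map $f^*$. In round $t$ it sees a context $x_t$ and revenues $r_t$, both of which may depend on the past. It offers $S_t\in\mathcal S$ and observes $i_t\sim p_{v_t}(\cdot\mid S_t)$, where $v_t=f^*(x_t)$. Its regret is
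$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(R^*_{v_t}-R_{v_t}(S_t)\big),$$
with the $t$-th term computed from $r_t$. If empty offers are forbidden, any singleton can be offered instead without affecting our bounds.

For every threshold $\theta$,
$$W_v(S)\big(R_v(S)-\theta\big)=\sum_{i\in S}(r_i-\theta)v_i-\theta. \tag{1}$$
Taking $\theta=R_v^*$ shows that an optimal assortment stays optimal when its items with $r_i<R_v^*$ are deleted. We always choose optimal assortments without such items.

A *fractional cover* is a nonnegative weighting of $\mathcal S$ in which the sets containing any given item have total weight at least one. The *fractional covering number* $\chi\in[1,N]$ is the least total weight of a fractional cover, and $\nu_0$ denotes a cover attaining it. Under the constraint $|S|\le K$ we have $\chi=N/K$, attained by giving weight $1/K$ to each of the $N$ cyclic intervals of length $K$.

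Running time counts arithmetic operations and calls to a *linear optimizer*, which maximizes $u(S)$ over $\mathcal S$ for a given $u$. Polynomially many calls suffice to find $\nu_0$ (Grötschel et al., 1981) and to maximize $R_v$ (Radzik, 1992). Under a cardinality constraint, each call amounts to sorting.

### 2.2 Estimation of the weights

We measure errors by the squared Hellinger distance
$$H_S^2(w,v)=\sum_{i\in S\cup\{0\}}\Big(\sqrt{p_w(i\mid S)}-\sqrt{p_v(i\mid S)}\Big)^2.$$
A *forecaster* outputs in round $t$, after seeing $x_t$, a distribution $\pi_t$ over weight vectors. It has *estimation error* at most $\mathcal E$ if
$$\mathbb E\sum_{t=1}^T\mathbb E_{w\sim\pi_t}H^2_{S_t}(w,v_t)\le\mathcal E$$
however the assortments are chosen.

The conditional regret of the logarithmic loss is the Kullback–Leibler divergence, which is at least $H_S^2$. This inequality plays the role of strong properness. In particular, an online regression oracle with expected log-loss regret $\mathcal E$, as assumed by Zhang and Luo, is a forecaster with error at most $\mathcal E$ whose outputs are point masses.

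A vector $\hat v$ is *central* for $\pi$ if, for every item $i$,
$$\pi(w_i\le\hat v_i)\ge\tfrac13\quad\text{and}\quad\pi(w_i\ge\hat v_i)\ge\tfrac13 .$$
The coordinatewise median is central, and so is the location of a point mass.

## 3 Main result

The upper bound rests on an inequality for a single round.

**Lemma 1.** *Given $r$, $\hat v$ and $\rho\in(0,1/3]$, one can compute a distribution $q$ on $\mathcal S$ such that, for every $v\in[0,\infty)^N$ and every $\pi$ for which $\hat v$ is central,*
$$R_v^*-\mathbb E_{S\sim q}R_v(S)\ \le\ 3\rho R_v^*+\frac{150\chi}{\rho}\,\mathbb E_{S\sim q}\mathbb E_{w\sim\pi}H_S^2(w,v).$$
*The computation uses one maximization of $R_{\hat v}$ and $O\big(\frac\chi\rho\ln\frac\chi\rho\big)$ calls to the linear optimizer.*

Section 4 gives the proof. The lemma leads to a two-step procedure for round $t$:

1. Obtain $\pi_t$ from the forecaster and take a central vector $\hat v_t$.
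2. Draw $S_t$ from the distribution that Lemma 1 assigns to $(r_t,\hat v_t,\rho)$.

**Theorem 2.** *Let the forecaster have estimation error at most $\mathcal E$, where $\mathcal E\ge1$. Let $G\in(0,T]$ be an upper bound on $\mathbb E\sum_tR^*_{v_t}$, for example $G=T$. With $\rho=\min\{1/3,\sqrt{50\chi\mathcal E/G}\}$, step 2 runs in time polynomial in $N$ and $T$, and*
$$\mathrm{Reg}_T\le30\sqrt{2\chi G\mathcal E}.$$

*Proof.* Summing Lemma 1 over the rounds gives $\mathrm{Reg}_T\le3\rho G+150\chi\mathcal E/\rho$. This is the claim when $\rho=\sqrt{50\chi\mathcal E/G}$. Otherwise $G<450\chi\mathcal E$, and $\mathrm{Reg}_T\le G\le\sqrt{450\chi G\mathcal E}$. The running time follows from $1/\rho\le\max\{3,\sqrt T\}$. ∎

For finite and linear classes, the online oracles of Zhang and Luo have log-loss regret of order $\sqrt T$, which limits their reduction to regret $T^{3/4}$. They ask whether faster oracles exist. Central vectors make such oracles unnecessary, because the forecaster can now be a posterior distribution.

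The *linear class* has contexts $x=(x^1,\dots,x^N)$ with $x^i\in\mathbb R^d$ and $\|x^i\|\le1$. It consists of the maps $f_\alpha(x)_i=\exp(\langle\alpha,x^i\rangle+b_0)$ with $\|\alpha\|\le B$, where $b_0$ is a known constant.

**Theorem 3.** *(a) For a finite class with $|\mathcal F|\ge2$, there is an algorithm running in time polynomial in $N,T,|\mathcal F|$ with*
$$\mathrm{Reg}_T\le60\sqrt{\chi T\ln|\mathcal F|}.$$
*(b) For the linear class, there is an algorithm running in time polynomial in $N,T,d,B$ with*
$$\mathrm{Reg}_T\le60\sqrt{\chi T\big(d\ln(1+BT)+2\big)}+1 .$$

*Proof.* We use the tempered posterior, with the standard analysis (Zhang, 2006). Let $P_1$ be uniform on $\mathcal F$ in (a) and on the parameter ball in (b). Let
$$P_t(df)\propto P_1(df)\prod_{s<t}p_{f(x_s)}(i_s\mid S_s)^{1/2},$$
and let $\pi_t$ be the law of $f(x_t)$ for $f\sim P_t$. Put
$$Z_t=\int\prod_{s\le t}\left(\frac{p_{f(x_s)}(i_s\mid S_s)}{p_{v_s}(i_s\mid S_s)}\right)^{1/2}P_1(df).$$
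Given everything that precedes $i_t$, the ratio $Z_t/Z_{t-1}$ has mean $1-\frac12\mathbb E_{w\sim\pi_t}H^2_{S_t}(w,v_t)$. Since $\ln u\le u-1$, the estimation error is at most $-2\,\mathbb E\ln Z_T$. In (a) we have $Z_T\ge1/|\mathcal F|$, and Theorem 2 applies with coordinatewise medians.

In (b), each log-likelihood is concave and $2$-Lipschitz in $\alpha$. Let $\alpha^*$ be the true parameter and $\gamma=1/(1+BT)$. The set $\{(1-\gamma)\alpha^*+\gamma\alpha:\|\alpha\|\le B\}$ has prior mass $\gamma^d$ and lies within distance $2\gamma B$ of $\alpha^*$. Hence $Z_T\ge\gamma^de^{-2}$, and we may take $\mathcal E=2d\ln(1+BT)+4$.

It remains to compute a central vector. If $V$ is convex and $T$-Lipschitz on a ball of radius $B$ in $\mathbb R^d$, the density proportional to $e^{-V}$ can be sampled within total variation $1/12$ using $\mathrm{poly}(d,B,T)$ operations and evaluations of $V$ (Lovász and Vempala, 2007). This applies to $P_t$. Take the coordinatewise median of $O(\ln(NT))$ independent sampled weight vectors. It fails to be central only if, in some coordinate, at least half of the samples fall in one of two fixed tails, each of $\pi_t$-mass at most $1/3$. By Hoeffding's inequality and a union bound, this has probability at most $1/T$. The failures add at most one to the regret. ∎

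The bound in (a) is optimal up to a constant factor, for each family $\mathcal S$ separately.

**Theorem 4.** *For every $\mathcal S$, every $T$ and every integer $L\ge(8\chi)^4$, there are a class $\mathcal F$ of $L$ maps into $[0,1]^N$, a distribution of i.i.d. contexts and a fixed revenue vector such that every learner has, for some $f^*\in\mathcal F$,*
$$\mathrm{Reg}_T\ge\frac1{2300}\min\Big\{T,\sqrt{\chi T\ln L}\Big\}.$$

The proof is in Section 5. Setting $\chi=N/K$ in Theorems 3(a) and 4 gives the rate stated in the abstract.

## 4 Proof of Lemma 1

We use two propositions. Proposition 5 bounds the errors in the linear gains by the Hellinger distance. Proposition 6 constructs an exploration scheme for the linear problem. Throughout, $\hat v$ is central for $\pi$, and
$$D(S)=\mathbb E_{w\sim\pi}H_S^2(w,v).$$

**Proposition 5.** *Let $a\in[0,1]^S$ satisfy $\sum_{i\in S}a_i\hat v_i\le1$, and put $Q=\sum_{i\in S}a_i(\sqrt{v_i}-\sqrt{\hat v_i})^2$. Then*
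$$Q\le6\,W_v(S)D(S)\qquad\text{and}\qquad\min\{1,Q\}\le24\,W_{\hat v}(S)D(S).$$

*Proof.* We drop the argument $S$. We first show that for every $a\in[0,1]^S$, without the sum condition,
$$\sum_{i\in S}a_i\big(\sqrt{v_i}-\sqrt{\hat v_i}\big)^2\le3\Big(1+\sum_{i\in S}a_i\hat v_i\Big)W_vD. \tag{2}$$
Fix $w$. Let $c=\sqrt{W_v/W_w}$ and $\zeta_i=\sqrt{v_i}-c\sqrt{w_i}$ for $i\in S\cup\{0\}$. Then $\zeta_0=1-c$ and $\sum_{i\in S\cup\{0\}}\zeta_i^2=W_vH_S^2(w,v)$.

Let $S_w$ consist of the items $i\in S$ for which $\hat v_i$ lies in the closed interval between $w_i$ and $v_i$. For such an item, $\sqrt{v_i}-\sqrt{\hat v_i}$ and $c(\sqrt{\hat v_i}-\sqrt{w_i})$ do not have opposite signs, and their sum is $\zeta_i-\zeta_0\sqrt{\hat v_i}$. Therefore
$$\big|\sqrt{v_i}-\sqrt{\hat v_i}\big|\le|\zeta_i|+|\zeta_0|\sqrt{\hat v_i}.$$
The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\sum_{i\in S_w}a_i\big(\sqrt{v_i}-\sqrt{\hat v_i}\big)^2&\le\Bigg(\sqrt{\sum_{i\in S}\zeta_i^2}+|\zeta_0|\sqrt{\sum_{i\in S}a_i\hat v_i}\Bigg)^2\\&\le\Big(1+\sum_{i\in S}a_i\hat v_i\Big)W_vH_S^2(w,v).\end{aligned}$$
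By centrality, each $i\in S$ belongs to $S_w$ with probability at least $1/3$. Averaging over $w$ proves (2), and with it the first claim.

The second claim is immediate if $W_{\hat v}D>1/12$. Otherwise, the triangle inequality and (2) with $a\equiv1$ give
$$\sqrt{W_v}\le\sqrt{W_{\hat v}}+\sqrt{3W_{\hat v}W_vD}\le\sqrt{W_{\hat v}}+\tfrac12\sqrt{W_v}.$$
Thus $W_v\le4W_{\hat v}$, and the second claim follows from the first. ∎

For $I\subseteq[N]$, let $\mathcal S_I=\{S\in\mathcal S:S\subseteq I\}$.

**Proposition 6.** *Let $g\in[0,\infty)^I$, $\theta\ge0$ and $\rho\in(0,1/3]$. Suppose that $\Delta(S):=\theta-g(S)\ge\rho\theta$ for all $S\in\mathcal S_I$. With $O\big(\frac\chi\rho\ln\frac\chi\rho\big)$ calls to the linear optimizer, one can find a nonnegative weighting $\nu$ of $\mathcal S_I$ such that, with $y_i=\sum_{S\ni i}\nu(S)$:*

*(i) $\sum_S\nu(S)\Delta(S)\le3\chi\theta$;*

*(ii) $y_i\ge1$ for all $i\in I$;*

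*(iii) $\sum_{i\in S}g_i/y_i\le\Delta(S)$ for all $S\in\mathcal S_I$.*

*If $\theta=0$, the total weight of $\nu$ is $\chi$.*

*Proof.* Obtain $\nu_I$ from $\nu_0$ by moving the weight of each $S$ to $S\cap I$. It has total weight $\chi$ and covers $I$. Hence
$$\sum_S\nu_I(S)\Delta(S)\le\chi\theta,\qquad g(I)\le\sum_S\nu_I(S)g(S)\le\chi\theta. \tag{3}$$
If $\theta=0$, then $g=0$ and we take $\nu=\nu_I$.

Let $\theta>0$, $J=2\chi/\rho$ and $\sigma=1/(8J)$. We build a weighting $\mu$, starting from zero, and write $u_i=1+\sum_{S\ni i}\mu(S)$. One call with coefficients $g_i(1+1/u_i)$ on $I$, and zero elsewhere, finds a set $S\in\mathcal S_I$ with
$$\sum_{i\in S}g_i/u_i>\Delta(S)$$
if there is one. In that case let $h=2\chi\theta/\Delta(S)\le J$, multiply $\mu$ by $1-\sigma$, add weight $\sigma h$ to $S$, and repeat.

The updates preserve the inequalities $\sum_S\mu(S)\Delta(S)\le2\chi\theta$ and $\sum_S\mu(S)\le J$. On termination, $\nu=\nu_I+\mu$ has $y_i\ge u_i$, so it satisfies (i)–(iii).

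To count the updates, consider $\Phi=\sum_{i\in I}g_i\ln u_i$. By (3) it lies in $[0,\chi\theta\ln(1+J)]$. An update replaces $u_i$ by at least $(1-\sigma)(u_i+\sigma h\mathbf 1\{i\in S\})$. Since $\sigma\le1/8$ and $\sigma h/u_i\le1/8$, the potential $\Phi$ grows by at least
$$-\tfrac87\sigma g(I)+\tfrac78\sigma h\sum_{i\in S}\frac{g_i}{u_i}\ \ge\ \big(\tfrac74-\tfrac87\big)\sigma\chi\theta\ \ge\ \tfrac12\sigma\chi\theta .$$
There are therefore at most $16J\ln(1+J)$ updates. ∎

*Proof of Lemma 1.* Let $\hat S$ be optimal for $\hat v$, and set
$$\theta=\frac{R^*_{\hat v}}{1-\rho},\qquad I=\{i:r_i>\theta\},\qquad a_i=r_i-\theta,\quad g_i=a_i\hat v_i\quad(i\in I).$$
By (1), every $S\in\mathcal S_I$ satisfies
$$\Delta(S)=\theta-g(S)=W_{\hat v}(S)\big(\theta-R_{\hat v}(S)\big)\ge\rho\theta\,W_{\hat v}(S). \tag{4}$$
Take $\nu$ from Proposition 6 and let $\lambda=\rho/(3\chi)$. The distribution $q$ gives probability
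$$\lambda\,\nu(S)\,W_{\hat v}(S)$$
to each $S\in\mathcal S_I$, and adds the remaining probability to $\hat S$.

We check that the displayed probabilities sum to at most one. For $\theta>0$ this follows from (4) and (i). For $\theta=0$, the vector $\hat v$ vanishes on $I$, so the sum is $\lambda\chi\le1$.

Write $\bar D=\mathbb E_{S\sim q}D(S)$. We compare both the revenue of $q$ and the optimal revenue with $\theta$.

*The revenue of $q$.* By (4) and (i),
$$\mathbb E_q\big[\theta-R_{\hat v}(S)\big]\le\lambda\sum_S\nu(S)\Delta(S)+\rho\theta\le2\rho\theta .$$
Fix $S$ in the support of $q$ and put $\theta_S=R_{\hat v}(S)\le\theta$. All items of $S$ have $a_i':=r_i-\theta_S\in[0,1]$, and (1) gives $\sum_{i\in S}a_i'\hat v_i=\theta_S\le1$. Using (1), Cauchy–Schwarz and Proposition 5,
$$\begin{aligned}W_v(S)\big(\theta_S-R_v(S)\big)&=\sum_{i\in S}a_i'(\hat v_i-v_i)\\&\le2\sum_{i\in S}a_i'\sqrt{\hat v_i}\big(\sqrt{\hat v_i}-\sqrt{v_i}\big)\le2\sqrt{6\,\theta\,W_v(S)D(S)} .\end{aligned}$$
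As $W_v(S)\ge1$, it follows that $\theta_S-R_v(S)\le\rho\theta+6D(S)/\rho$. Consequently
$$\mathbb E_qR_v(S)\ge(1-3\rho)\theta-6\bar D/\rho . \tag{5}$$

*The optimal revenue.* We claim that
$$R_v^*\le\theta+144\chi\bar D/\rho . \tag{6}$$
Assume $R_v^*>\theta$, and let $S^*$ be optimal for $v$. Then $\theta<1$ and $S^*\in\mathcal S_I$. For $i\in I$ put $e_i=\sqrt{a_i}\,|\sqrt{v_i}-\sqrt{\hat v_i}|$. By (1) and $W_v(S^*)\ge1$,
$$g(S^*)\le\theta<R_v^*\le\sum_{i\in S^*}a_iv_i\le\sum_{i\in S^*}(\sqrt{g_i}+e_i)^2 .$$
Hence there is $s\in(0,1]$ with $\sum_{i\in S^*}(\sqrt{g_i}+se_i)^2=R_v^*$. Let $b_i=se_i$ on $S^*$ and $b_i=0$ on $I\setminus S^*$. Then $0\le b_i\le e_i$ and $\sum_ib_i^2\le1$.

Every $S\in\mathcal S_I$ has $g(S)\le\theta<1$, so the second claim of Proposition 5 gives $\sum_{i\in S}b_i^2\le24W_{\hat v}(S)D(S)$. Summing with weights $\nu(S)$ yields
$$\sum_{i\in I}y_ib_i^2\le24\bar D/\lambda .$$
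Now use $2\sqrt{g_i}\,b_i\le g_i/y_i+y_ib_i^2$, followed by (iii) and (ii):
$$R_v^*-\theta=-\Delta(S^*)+\sum_{i\in S^*}\big(2\sqrt{g_i}\,b_i+b_i^2\big)\le\sum_{i\in S^*}(y_i+1)b_i^2\le\frac{48\bar D}{\lambda}.$$
This is (6). Since $\chi\ge1$, inequalities (5) and (6) give $\mathbb E_qR_v(S)\ge(1-3\rho)R_v^*-150\chi\bar D/\rho$. ∎

## 5 Proof of Theorem 4

We first find in $\mathcal S$ about $\chi$ alternatives that compete for the learner's observations. We then let each function in the class pick a random alternative at each context.

**Proposition 7.** *There is an integer $M$ with $\max\{2,\chi/5\}\le M\le2\chi$ and the following property. For every $\delta\in(0,1/2]$, there are revenues $r$ and vectors $v^0,\dots,v^M\in[0,1]^N$ with a common support such that, for every $S\in\mathcal S$:*

*(a) $R^*_{v^j}-R_{v^j}(S)<\delta/32$ holds for at most $M/2$ indices $j\in[M]$;*

*(b) $\sum_{j=1}^M\mathrm{KL}\big(p_{v^j}(\cdot\mid S)\,\|\,p_{v^0}(\cdot\mid S)\big)\le\delta^2$.*

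*Proof.* Each $v^j$ will be obtained from $v^0$ by multiplying the weights in a set $U_j$ by a common factor $1\pm\delta$. Let $m_j=p_{v^0}(S\cap U_j\mid S)$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, the $j$-th term in (b) is at most
$$\frac{\delta^2m_j(1-m_j)}{(1\pm\delta m_j)^2}\le\delta^2m_j .$$
For (b), it therefore suffices that $\sum_jm_j\le1$.

*Case $\chi\ge10$.* Let $M=\lfloor\chi/2\rfloor+1\ge6$. By linear programming duality, there is $z\ge0$ with $z([N])=\chi$ and $z(S)\le1$ for all $S\in\mathcal S$. By complementary slackness, a random set $A\sim\nu_0/\chi$ always has $z(A)=1$, and it contains each item with $z_i>0$ with probability exactly $1/\chi$. Thus $\mathbb E\,z(A\cap U)=z(U)/\chi$ for every $U\subseteq[N]$.

Choose $A_1,\dots,A_M$ successively from the support of $\nu_0$. The union of the sets preceding $A_j$ has $z$-weight at most $j-1\le\chi/2$. We can therefore pick $A_j$ so that
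$$U_j=A_j\setminus(A_1\cup\dots\cup A_{j-1})$$
has $z(U_j)\ge1/2$. Let $r\equiv1$ and $v^0=z/2$, and use the factor $1+\delta$ on $U_j$. The sets $U_j$ are disjoint, which gives (b).

If $z(S\cap U_j)\le1/4$, then $v^j(S)\le\frac12+\frac\delta8$, whereas $v^j(A_j)\ge\frac12+\frac\delta4$. The function $s/(1+s)$ is increasing, with slope at least $1/4$ on $[0,1]$, so $S$ loses at least $\delta/32$ under $v^j$. At most $3\le M/2$ indices have $z(S\cap U_j)>1/4$, which gives (a).

*Case $\chi<10$.* Let $M=2$, $r_1=1$, $v^0=(\frac12,1,0,\dots,0)$ and $U_1=U_2=\{1\}$, with factors $1+\delta$ and $1-\delta$. Then $m_1=m_2\le1/3$, which gives (b). The revenue of $S$ depends only on $S\cap\{1,2\}$. When the first weight is $s\in[\frac14,\frac34]$,
$$R(\{1\})=\frac13+\frac{2s-1}{3(1+s)}\ge\frac15 .$$
If $\{1,2\}\notin\mathcal S$, take $r_2=2/3$, so that $R(\{2\})=1/3$. Otherwise take $r_2=1/3$, so that $R(\{2\})=1/6$ and $R(\{1,2\})=\frac13+\frac{2s-1}{3(2+s)}$. In both cases, $\{1\}$ is the best feasible subset of $\{1,2\}$ under $v^1$ and the second best under $v^2$. The gap between best and second best is at least $\delta/15$, which gives (a). ∎

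*Proof of Theorem 4.* Apply Proposition 7 with $\delta=\frac14\min\{1,\sqrt{M\ln L/T}\}$. Let the contexts be uniform on $[M]^L$, and let $f_l(x)=v^{x(l)}$ for $l\in[L]$. Write $\mathbb P_l$ for the law of the interaction when $f^*=f_l$, and $\mathbb P_0$ for its law when the weights are always $v^0$. Let $\Lambda_t(l)$ be the likelihood ratio of $\mathbb P_l$ to $\mathbb P_0$ after $t$ rounds. Let $\tau_l$ be the first $t$ with $\Lambda_t(l)\ge\sqrt L$, or $\infty$ if there is none.

We claim that for any functions $\varphi_j\ge0$ on $\mathcal S$ with $\sum_{j=1}^M\varphi_j\le1$, and any $t\le T$,
$$\frac1L\sum_{l=1}^L\mathbb E_l\Big[\mathbf 1\{t\le\tau_l\}\,\varphi_{x_t(l)}(S_t)\Big]\le\frac1M+L^{-1/4}\le\frac5{4M}. \tag{7}$$
The second inequality holds because $L\ge(4M)^4$. For the first, put
$$\omega_l=\frac{\mathbf 1\{t\le\tau_l\}\Lambda_{t-1}(l)}{L},\qquad\Omega=\sum_l\omega_l,\qquad Y_j=\sum_l\omega_l\mathbf 1\{x_t(l)=j\}.$$
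The numbers $\omega_l$ are determined by the first $t-1$ rounds, and they satisfy $\omega_l\le L^{-1/2}$ and $\mathbb E_0\Omega\le1$. By a change of measure, the left side of (7) equals $\mathbb E_0\sum_jY_j\varphi_j(S_t)$, which is at most $\mathbb E_0\max_jY_j$.

Given the past, the coordinates of $x_t$ are independent and uniform. So each $Y_j$ has conditional mean $\Omega/M$, and the conditional variances sum to at most $\sum_l\omega_l^2\le L^{-1/2}\Omega$. Hence
$$\mathbb E_0\max_jY_j\le\frac{\mathbb E_0\Omega}M+\Big(\mathbb E_0\sum_j(Y_j-\Omega/M)^2\Big)^{1/2}\le\frac1M+L^{-1/4},$$
which proves (7).

We apply (7) twice. First, let $\varphi_j$ be the $j$-th divergence in (b), divided by $\delta^2$. Summing over $t$ gives
$$\frac1L\sum_l\mathbb E_l\ln\Lambda_{\tau_l\wedge T}(l)\le\frac{5\delta^2T}{4M}\le\frac5{64}\ln L .$$
For $\Lambda=\Lambda_{\tau_l\wedge T}(l)$, the negative part of $\ln\Lambda$ has $\mathbb P_l$-expectation $\mathbb E_0[\Lambda\ln(1/\Lambda)\mathbf 1\{\Lambda<1\}]\le1/e$. On the event $\tau_l\le T$ we have $\ln\Lambda\ge\frac12\ln L$. Since $L\ge8^4$,
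$$\frac1L\sum_l\mathbb P_l(\tau_l\le T)\le\frac5{32}+\frac2{e\ln L}\le\frac14 .$$

Second, let $\varphi_j$ be $2/M$ times the indicator of the condition in (a). On average over $l$, the probability that round $t$ has regret below $\delta/32$ is then at most $\frac58+\frac14=\frac78$. So some $f_l$ has $\mathrm{Reg}_T\ge\delta T/256$. Substituting $\delta$ and using $M\ge\chi/5$ completes the proof. ∎

## 6 Offline regression

Models are often refitted only a few times, by batch minimization of the logarithmic loss. As in the stochastic setting of Zhang and Luo, assume now that the pairs $(x_t,r_t)$ are i.i.d. and that all weights lie in $[0,1]$.

An *offline oracle* receives $n$ i.i.d. triples $(x,S,i)$ with $i\sim p_{f^*(x)}(\cdot\mid S)$. It returns a map $\hat f$ into $[0,1]^N$ such that
$$\mathbb E\,H_S^2\big(\hat f(x),f^*(x)\big)\le\beta/n,$$
where $\beta\ge1$ and the expectation is over the sample and a fresh pair $(x,S)$. For a finite class, maximum likelihood achieves $\beta=2(1+\ln|\mathcal F|)$. Indeed, a function at mean squared Hellinger distance $h$ from $f^*$ has likelihood at least that of $f^*$ with probability at most $e^{-nh/2}$, and one takes a union bound and integrates over $h$.

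Epoch $m=1,2,\dots$ lasts $2^m$ rounds. It uses the map $f_m$ fitted on epoch $m-1$, with $f_1\equiv0$, and the parameter $\varepsilon_m=\min\{1,\sqrt{N\beta2^{-m}}\}$. Given $(x,r)$, write $W_m$ and $R_m$ for $W_{f_m(x)}$ and $R_{f_m(x)}$. We again raise the threshold, setting
$$\theta=R_m^*+\varepsilon_m,\qquad\Delta(S)=W_m(S)\big(\theta-R_m(S)\big).$$
By (1), $\Delta$ is affine in the indicator vector of $S$. One call to the linear optimizer, with a large coefficient on item $i$, therefore finds a set $A_i$ minimizing $\Delta$ among the feasible sets containing $i$.

The learner draws from a distribution $q_m$ given in closed form. For each $i$, it puts probability
$$c_i=\frac{\varepsilon_m}{2N\big(\theta-R_m(A_i)\big)}\le\frac1{2N}$$
on $A_i$ and probability $\varepsilon_m/(2N)$ on $\{i\}$. The rest goes to a maximizer of $R_m$. Probabilities are added when sets coincide.

**Theorem 8.** *This procedure runs in polynomial time, makes $O(\ln T)$ calls to the offline oracle, and has $\mathrm{Reg}_T=O(\sqrt{NT\beta})$ with a universal constant.*

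*Proof.* We adapt the induction of Simchi-Levi and Xu (2022). For a fresh pair $(x,r)$, let $v=f^*(x)$ and $v^m=f_m(x)$. Define
$$\Gamma(S)=R_v^*-R_v(S),\qquad\Gamma_m(S)=R_m^*-R_m(S),$$
$$\xi_m=\max_{S\in\mathcal S}\big\{|R_m(S)-R_v(S)|-\tfrac14\Gamma(S)\big\}\in[0,1].$$
Then $|R_m^*-R_v^*|\le\xi_m$, and so
$$|\Gamma_m(S)-\Gamma(S)|\le\tfrac14\Gamma(S)+2\xi_m . \tag{8}$$
By construction $\mathbb E_{q_m}\Gamma_m\le\varepsilon_m$, so (8) gives $\mathbb E_{q_m}\Gamma\le\frac43(\varepsilon_m+2\xi_m)$. The sum of $2^m\varepsilon_m$ over the epochs is $O(\sqrt{NT\beta})$. It remains to prove $\mathbb E\xi_m=O(\varepsilon_m)$.

Let $D_m=\mathbb E_{S\sim q_m}H_S^2(v^{m+1},v)$, so that $\mathbb ED_m\le\beta2^{-m}$. Let $e_i=(\sqrt{v_i}-\sqrt{v_i^{m+1}})^2$. Proposition 5, with a point mass at $v^{m+1}$ and $a$ the indicator of $i$, gives
$$e_i\le6\,W_v(S)H_S^2(v^{m+1},v)\qquad\text{for all }S\ni i. \tag{9}$$
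Call $v^m$ *close* if $\sum_i(\sqrt{v_i}-\sqrt{v_i^m})^2\le1/4$. Applying (9) to singletons gives $\sum_ie_i\le24ND_m/\varepsilon_m$. By Markov's inequality,
$$\Pr(v^{m+1}\text{ is not close})\le96N\,\mathbb ED_m/\varepsilon_m . \tag{10}$$

Suppose that $v^m$ is close. Then $|\sqrt{W_v(S)}-\sqrt{W_m(S)}|\le1/2$ for all $S$, so $W_v(S)$ and $W_m(S)$ are within a factor $3$ of each other. For $i\in S$,
$$W_m(A_i)=2Nc_i\Delta(A_i)/\varepsilon_m\le2Nc_i\Delta(S)/\varepsilon_m .$$
Applying (9) to the sets $A_i$ and summing gives $\sum_{i\in S}e_i\le36N\Delta(S)D_m/\varepsilon_m$.

Total variation is at most the Hellinger distance, and nonzero vectors satisfy $\big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\big\|\le\frac{2\|u-u'\|}{\|u\|}$. Applying the latter to the vectors of square roots of the weights on $S\cup\{0\}$,
$$|R_{m+1}(S)-R_v(S)|^2\le H_S^2(v^{m+1},v)\le\frac{4\sum_{i\in S}e_i}{W_v(S)}\le432\big(\varepsilon_m+\Gamma_m(S)\big)\frac{ND_m}{\varepsilon_m}.$$
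Take square roots, and use $\sqrt{XY}\le X/8+2Y$ with $X=\varepsilon_m+\Gamma_m(S)$, followed by (8). Since $\xi_{m+1}\le1$ always, we obtain in all cases
$$\xi_{m+1}\le\frac{\xi_m}4+\frac{\varepsilon_m}8+\frac{864ND_m}{\varepsilon_m}+\mathbf 1\{v^m\text{ is not close}\}. \tag{11}$$

If $\varepsilon_{m+1}\ge1/2$, then $\mathbb E\xi_{m+1}\le2\varepsilon_{m+1}$. Otherwise $m\ge2$, $\varepsilon_m=\sqrt2\,\varepsilon_{m+1}$ and $\varepsilon_{m-1}=2\varepsilon_{m+1}$, and $N\,\mathbb ED_k\le\varepsilon_k^2$ for $k=m-1,m$. Then (10) and (11) give
$$\mathbb E\xi_{m+1}\le\tfrac14\mathbb E\xi_m+1416\,\varepsilon_{m+1}.$$
As $\varepsilon_1=1$, induction yields $\mathbb E\xi_m\le2200\,\varepsilon_m$ for all $m$. ∎

## 7 Summary

We determined the minimax regret of contextual MNL bandits with general value functions. For every downward-closed constraint and classes of size at least $(8\chi)^4$, it is $\Theta(\min\{T,\sqrt{\chi T\ln|\mathcal F|}\})$, where $\chi=N/K$ under a cardinality constraint. The upper bound is attained by a polynomial-time reduction that linearizes the revenue at one threshold above the predicted optimum. Applied to coordinatewise medians of a tempered posterior, it gives a polynomial-time algorithm for the linear class with regret $\tilde O(\sqrt{\chi dT})$, which depends only logarithmically on the parameter norm.

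With an offline oracle, we removed both the factor $K^2$ and the enumeration of assortments from the earlier result. That bound is still a factor $\sqrt K$ above the minimax rate, and we do not know whether $O(\ln T)$ offline calls suffice to close this gap.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., Schapire, R. (2014). Taming the monster: a fast and simple algorithm for contextual bandits. *ICML*.
- Agrawal, S., Avadhanula, V., Goyal, V., Zeevi, A. (2019). MNL-bandit: a dynamic learning approach to assortment selection. *Operations Research*.
- Chase, Z., Ito, S., Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint.
- Chen, X., Wang, Y. (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*.
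- Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*.
- Foster, D., Kakade, S., Qian, J., Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D., Krishnamurthy, A. (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*.
- Foster, D., Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Grötschel, M., Lovász, L., Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*.
- Kotłowski, W., Dembczyński, K. (2015). Surrogate regret bounds for generalized classification performance metrics. arXiv:1504.07272.
- Lee, J., Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*; arXiv:2405.09831.
- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
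- Parambath, S. P., Usunier, N., Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. *NIPS*.
- Qin, H., Zhang, C. (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *FOCS*.
- Rusmevichientong, P., Shen, Z.-J. M., Shmoys, D. (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*.
- Simchi-Levi, D., Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Zhang, M., Luo, H. (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.
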